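# Personalization Cannot Narrow the Generalization Gap of Cross-silo Federated Learning in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized models combined with a model selector have been proposed as a way for cross-silo federated learning (FL) to reach the test accuracy of centralized training. We prove that, in the worst case, no method with few rounds and small messages recovers any fixed fraction of the benefit of pooling. We study Gaussian linear regression in dimension $d$, with noise variance $\sigma^2$ and $K$ clients holding $m$ samples each. All clients have the same true parameter, and only their input covariances differ. Centralized training has excess risk about $\sigma^2d/(Km)$, and local training about $\sigma^2d/m$. We show that every $R$-round protocol sending $o(d^2/(K^2R^4))$ bits has worst-case risk at least $(1-o(1))\sigma^2d/m$ when $m\gg d$. Messages, local computation and the final predictors are unrestricted. The hard instances have pooled condition number $\kappa=O(KR^2)$. For fixed $K$ and large $d$, any gain over local training therefore takes order $\sqrt\kappa$ rounds of model-sized messages. Up to a logarithm, that many rounds already give the full gain.

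## 1. Introduction

A hospital joins a federation because it has **too little data** to train a good model alone. If $K$ hospitals of equal size label their inputs by the same rule, pooling should divide the estimation error by $K$. FL tries to obtain this gain by exchanging model updates for a moderate number of rounds.

The obstacle is that input distributions differ across sites. FedAvg [2] then suffers from **client drift**, which methods such as Scaffold [3] try to correct. Xu et al. [1] took another route. Their framework FedSM keeps one model per client and trains a selector that routes each test input to a suitable model. Their rule SoftPull lets the personalized models borrow from each other. FedSM matched centralized training on retinal and prostate segmentation. Their analysis bounds the gradient of a training objective, and leaves open whether personalization can guarantee a small **generalization gap**.

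Lower bounds for distributed optimization do not answer this question. They concern finding the minimizer of a given objective, and a personalized method need not find it. Indeed, locally trained models fit the training data at least as well as the pooled model, with no communication. Their weakness is variance. The question is whether clients can remove each other's label noise more cheaply than they can solve the pooled problem.

We show that they cannot. Our contributions are as follows.

- We determine the minimax risk of personalized linear regression with few rounds and subquadratic communication, including its leading constant. It equals the risk of local training (Theorem 1).
- For fixed $K$ and large $d$, we show that improving on local training by any fixed percentage needs $\Omega(\sqrt\kappa)$ rounds of model-sized messages. This is tight up to a logarithm (Corollary 1).
- We introduce a reduction that disguises the answer to a communication problem as a client's Gaussian label noise. It applies to every predictor, including a super model with a perfect selector.

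## 2. Related Works

**Personalization.** Chen et al. [4] and Duan and Wang [5] give minimax rates in terms of the distance between the clients' optima, without a communication budget. When the optima coincide, these rates give the full gain from pooling. In our instances the clients share an optimum, and the gain is nevertheless out of reach.

**Distributed Estimation.** The information-theoretic bounds of Duchi et al. [6] and Braverman et al. [7] show that about $d$ bits per client are needed for the centralized rate. They impose no restriction once each client can send one model. Dobriban and Sheng [8] quantify the loss of efficiency of averaging estimators. To our knowledge, ours is the first bound showing that the whole gain can be lost by every multi-round protocol with a nearly quadratic budget.

**Distributed Optimization.** Arjevani and Shamir [9] prove an $\Omega(\sqrt\kappa)$ round bound under a span assumption, and an assumption-free $\Omega(d^2)$ bit bound for one round. Hanzely et al. [10] treat a personalized objective under a similar span assumption. Related bounds hold for matrix-vector queries [11], for exact or relative-error regression [12, 13], and for streaming regression [14]. All of them require the algorithm to output the solution of a specified optimization problem. We require only a small test risk.

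**Techniques.** Chain-shaped quadratics are classical [9, 15], as is hiding them by a random rotation [18]. The round-by-round argument of Lemma 2 follows the pointer-chasing method of Nisan and Wigderson [16]. Iterated matrix-vector products over a finite field were studied in [17]. Hiding useful information in examples behind a hard problem goes back to Decatur, Goldreich and Ron [19]. The main new step is Lemma 3, which turns any denoiser into a pointer-chasing protocol.

## 3. Methodology

**Motivation.** Pooling helps a client because it confines that client's signal to a small subspace, so the noise outside the subspace can be discarded. Our construction makes this subspace expensive to use, in two steps.

- We define the subspace by a chain of rotations whose links alternate between one client and all the others (Section 3.2).
- We show that removing any fixed fraction of the noise is as hard as following the chain to its end (Section 3.3).

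Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 Setting and Main Result

**Assumption 1 (Shared Model).** Client $k\in\{1,\dots,K\}$ holds $m$ samples
$$x\sim N(0,\Sigma_k),\qquad y=\langle w^*,x\rangle+N(0,\sigma^2),$$
with the same $w^*\in\mathbb R^d$ for all clients. All samples are independent.

**Assumption 2 (Conditioning).** With $\Sigma=\frac1K\sum_k\Sigma_k$, we have $\Sigma_k\preceq I$, $\Sigma\succeq I/\kappa$ and $w^{*\top}\Sigma w^*\le\sigma^2$.

**Assumption 3 (Communication).** In each of $R$ rounds every client posts a message. The message is any measurable function of the client's data, its covariance $\Sigma_k$, shared random coins, and all messages of earlier rounds. The messages total $B$ bits, meaning that for fixed coins the transcript takes at most $2^B$ values. Client $k$ then outputs a predictor $f_k:\mathbb R^d\to\mathbb R$ based on everything it has seen.

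All messages are public, so any computation or broadcast by a server is free. FedAvg, Scaffold, SoftPull and FedSM are special cases. The excess risk of client $k$ is
$$\mathcal E_k=\mathbb E\,\big(f_k(x)-\langle w^*,x\rangle\big)^2,$$
where the expectation is over training and a fresh $x\sim N(0,\Sigma_k)$. We write $\mathcal E=\frac1K\sum_k\mathcal E_k$. The two baselines are standard, and Appendix A gives the short proof.

**Proposition 1.** *Let $m\ge d+2$. Local least squares has $\mathcal E\le\frac{\sigma^2d}{m-d-1}$. Centralized least squares has $\mathcal E\le\frac{\sigma^2d}{K(m-d-1)}$.*

**Theorem 1.** *Let $\varepsilon\in(0,1)$, $K\ge2$ and $R\ge1$. Suppose that*
$$m\ge \frac{Cd}{\varepsilon^2},\qquad \kappa\ge CKR^2,\qquad 1\le B\le\frac{c\,\varepsilon^8d^2}{K^2R^4}.$$
*Then there is a distribution over instances satisfying Assumptions 1 and 2 with the following property. For every protocol satisfying Assumption 3 and every client $k$, the average of $\mathcal E_k$ over this distribution is at least*
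$$(1-\varepsilon)\,\frac{\sigma^2d}{m}.$$
*In particular, every protocol has $\mathcal E\ge(1-\varepsilon)\sigma^2d/m$ on some instance.*

**Remark 1.1.** By Proposition 1, sending nothing is minimax optimal in this regime up to a factor $1+O(\varepsilon)$. Centralized training is about $K$ times better.

**Remark 1.2.** The theorem is a worst-case statement and does not conflict with the experiments of [1]. It shows that a guarantee for such methods needs assumptions on the input distributions, even when all clients share the labeling rule.

The proof is assembled in Appendix E from the three lemmas below.

### 3.2 New Construction: A Weighted Chain

Fix a small $\eta\in(0,1/10)$ and an integer $b\ge1$. Put $T=2R+2$, $N=Tb$ and $M=(T+1)b$. Define the weights
$$a_0=\sqrt\eta,\qquad a_1=\dots=a_{T-1}=\sqrt{\eta/T},\qquad a_T=1,$$
and let $\gamma^2=\sum_ta_t^2\in[1,1+2\eta]$.

Let $U=(U_1,\dots,U_T)$ be independent Haar matrices in $SO(b)$. For $h=(h_0,\dots,h_T)\in\mathbb R^M$ with blocks in $\mathbb R^b$, define $\Delta:\mathbb R^M\to\mathbb R^N$ by
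$$(\Delta h)_t=a_1\Big(\frac{h_t}{a_t}-\frac{U_th_{t-1}}{a_{t-1}}\Big),\qquad t=1,\dots,T.$$
Write $\Delta=\Delta^{\rm odd}+\Delta^{\rm even}$, where each part keeps the block rows of that parity and is zero elsewhere.

The map $v\mapsto\gamma^{-1}(a_tU_t\cdots U_1v)_{t=0}^T$ is an isometry from $\mathbb R^b$ onto $\ker\Delta$. Hence the row space of $\Delta$ has dimension $N$. Define the *pointers* $v_0=e_1$ and $v_t=U_tv_{t-1}$. For a scale $\mu>0$, put
$$\phi=\gamma^{-1}(a_tv_t)_{t=0}^T,\qquad h^\circ=\frac{\mu\gamma}{a_0}(e_1,0,\dots,0).$$
Then $\phi$ is a unit vector, and the projection of $h^\circ$ onto $\ker\Delta$ is $\mu\phi$. Therefore
$$s(U):=h^\circ-\mu\phi\in\operatorname{row}\Delta,\qquad \|s(U)\|^2=\mu^2\Big(\frac{\gamma^2}{\eta}-1\Big)\le\frac{2\mu^2}{\eta}.\tag{1}$$

The vector $s(U)$ will be a client's signal. Note that $h^\circ$ does not depend on $U$, while almost all of the mass of $\phi$ lies on the last pointer $v_T$.

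Each client receives its own chain.

> **Algorithm 1: Sampling a hard instance.**
>
> 1. Set $b=\lfloor\eta d/(KT)\rfloor$, $r=d-KN$, $\mu^2=r-KM$ and $\tau=\sigma/(\sqrt m+2\sqrt d)$.
> 2. Draw independent chains $U^{(1)},\dots,U^{(K)}$, with operators $\Delta_1,\dots,\Delta_K$.
> 3. Independently draw a uniformly random isometry $[J_1,\dots,J_K]:\mathbb R^{KM}\to\mathbb R^r$, where each $J_k$ has $M$ columns.
> 4. Let $F_k:\mathbb R^r\to\mathbb R^{KN}$ have $k$-th block $\Delta_k^{\rm odd}J_k^\top$, and $j$-th block $-\Delta_j^{\rm even}J_j^\top$ for $j\ne k$.
> 5. Set $\theta_k=\tau J_k\,s(U^{(k)})$.
> 6. To generate a sample of client $k$, draw $z\sim N(0,I_r)$ and return $x=(z,F_kz)/\sqrt3$ and $y=\langle\theta_k,z\rangle+N(0,\sigma^2)$.

The vectors $\theta_k$ are mutually orthogonal, so the clients appear to have unrelated tasks. In fact they share one parameter.

**Lemma 1.** *Suppose $b\ge1$ and $m\ge2d/\eta$. Every instance produced by Algorithm 1 satisfies Assumptions 1 and 2 for all $\kappa\ge63KT^2$.*

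### 3.3 New Reduction: Noise as a Pointer

We first show that the last pointer is hard to approximate.

**Lemma 2.** *Alice holds the $U_t$ with $t$ odd, and Bob holds those with $t$ even. They exchange $T-1$ alternating messages, Bob first, using a deterministic protocol with at most $2^B$ transcripts. Alice then outputs $u\in\mathbb R^b$ with $\|u\|\le1$. Then*
$$\mathbb E\langle u,v_T\rangle^2\le CT\sqrt{B+1}\,/\,b.$$

Denoising looks like a different task. The noise fills a space of dimension about $d$, whereas $\ker\Delta$ has dimension only $b$.

The link between the two tasks is that the features reveal $J_k$ only on $\operatorname{row}\Delta_k$. The image under $J_k$ of a kernel vector is therefore a uniformly random direction outside the signal subspace, just like Gaussian noise. So the public vector $h^\circ=s(U)+\mu\phi$, once embedded, looks like signal plus noise with $\mu\phi$ as the noise. A protocol that removes part of this noise learns about $v_T$.

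**Lemma 3.** *Let $\mu^2\ge\max(b,4)$ be an integer, and let $V$ be a Euclidean space of dimension $D=\mu^2+M$. Let $J:\mathbb R^M\to V$ be a uniformly random isometry and $\xi$ a standard Gaussian vector in $V$, with $U,J,\xi$ independent. Put $\theta=Js(U)$.*

*Alice holds $\Delta^{\rm odd}J^\top$ and $\bar y=\theta+\xi$. Bob holds $\Delta^{\rm even}J^\top$. They communicate as in Lemma 2, and Alice outputs $\hat\theta\in V$. Then*
$$\mathbb E\|\hat\theta-\theta\|^2\ \ge\ D-2N-CD\Big(\eta+\frac b{\mu^2}+\frac{T\sqrt{B+1}}b\Big)^{1/2}.$$

### 3.4 All Together

To bound the risk of client $k$, we let it play Alice and merge all other clients into Bob. The other chains are made public. The labels of client $k$ can be generated from one Gaussian observation of $\theta_k$, and any predictor yields an estimate of $\theta_k$. Lemma 3 then shows that almost all of the local noise remains. This holds for every client under the same distribution of instances.

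## 4. Consequences

### 4.1 General Results

Two standard protocols compute centralized least squares. In the first, each client sends its empirical Gram matrix and its input-label correlation vector. The second is accelerated gradient descent [9, 15]. When $m\ge Cd$, the pooled empirical covariance has condition number $O(\kappa)$ except with probability $2Ke^{-cm}$. Logarithmically many bits per number then suffice for inverse-polynomial accuracy.

| Method | Rounds | Total bits | Worst-case risk |
|---|---|---|---|
| Local training | $0$ | $0$ | $\approx\sigma^2d/m$ |
| **Any protocol (Theorem 1)** | $R\le c\sqrt{\kappa/K}$ | $o(d^2/(K^2R^4))$ | $\ge(1-o(1))\sigma^2d/m$ |
| Sending Gram matrices | $1$ | $\tilde O(Kd^2)$ | $\approx\sigma^2d/(Km)$ |
| Accelerated gradient descent | $\tilde O(\sqrt\kappa)$ | $\tilde O(Kd\sqrt\kappa)$ | $\approx\sigma^2d/(Km)$ |

*Table 1. Comparison for $m\gg d$. The notation $\tilde O$ hides logarithmic factors.*

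For fixed $K$ and $R$ with $\kappa\ge CKR^2$, the minimax risk thus stays at the local level for all budgets $o(d^2)$. It reaches the centralized level at $\tilde O(d^2)$ bits. Setting $B=RKLd$ in Theorem 1 gives the corresponding statement for rounds.

**Corollary 1.** *Let $m\ge Cd/\varepsilon^2$, and let each client send $Ld$ bits per round. If $\mathcal E<(1-\varepsilon)\sigma^2d/m$ on every instance, then*
$$R\ \ge\ c\min\Big\{\sqrt{\kappa/K},\ \big(\varepsilon^8d/(K^3L)\big)^{1/5}\Big\}.$$

The first term is the minimum once $d\ge\sqrt K\kappa^{5/2}L/\varepsilon^8$. For fixed $K$ it matches accelerated gradient descent up to a logarithm.

### 4.2 Ablation of the Assumptions

**Model Selector.** The hard instances have a perfect selector. The first $b$ coordinates of the $k$-th extra feature block are almost surely nonzero for client $k$, and are zero for every other client. The gap lies entirely in the personalized models.

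**Known Covariance.** If the server knows $\Sigma$, one vector per client achieves the centralized bound of Proposition 1, through the estimator $\tilde w$ of Appendix A. The difficulty therefore comes from the unknown pooled input geometry.

**Binary Labels.** The loss of the factor $K$ persists in classification.

**Corollary 2.** *Replace each label $y$ by $\mathbf 1\{y>0\}$, and let $p^*(x)=\Pr(y>0\mid x)$. Under the hypotheses and instance distribution of Theorem 1, every protocol and every client have excess Brier score*
$$\mathbb E\big(f_k(x)-p^*(x)\big)^2\ge\frac{(1-\varepsilon)d}{4\pi m}.$$

Standard covering-number bounds give $\tilde O(d/(Km))$ for centralized empirical risk minimization in this model.

## 5. Conclusion

Under unrestricted covariate shift, personalization does not provide a cheaper route to the accuracy of centralized training. For a fixed number of silos and large dimension, the first percent of the gain costs as many rounds as all of it, up to a logarithm. We do not claim that the factors $K^2$, $R^4$ and $\varepsilon^8$ are optimal. Theorem 1 also does not cover protocols with very many rounds of very short messages.

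## Appendix A. Proof of Proposition 1

Let $r_k=\operatorname{rank}\Sigma_k$. Let $S_k$ be the local Gram matrix and $\hat w_k$ the minimum-norm local least-squares estimate. Almost surely $S_k$ and $\Sigma_k$ have the same range. On that range, the inverse Wishart mean gives $\mathbb ES_k^+=\Sigma_k^+/(m-r_k-1)$. The local risk is therefore $\sigma^2r_k/(m-r_k-1)$.

Now put $\tilde w=(K\Sigma)^{-1}\sum_k\Sigma_k\hat w_k$. Given the inputs, $\tilde w$ is linear in the labels and unbiased for $w^*$. Its expected covariance is
$$\sigma^2(K\Sigma)^{-1}\Big(\sum_k\frac{\Sigma_k}{m-r_k-1}\Big)(K\Sigma)^{-1}\preceq\frac{\sigma^2(K\Sigma)^{-1}}{m-d-1}.$$
By the Gauss–Markov theorem, the covariance of centralized least squares is no larger. Multiplying by $\Sigma$ and taking the trace finishes the proof. ∎

## Appendix B. Proof of Lemma 1

### B.1 The Chain

Block rows of the same parity use disjoint column blocks, and $a_1/a_t\le1$ for all $t$. Hence $\|\Delta^{\rm odd}\|$ and $\|\Delta^{\rm even}\|$ are at most $\sqrt2$.

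Let $h=\Delta^\top\lambda$. Then $h_0=-T^{-1/2}U_1^\top\lambda_1$, and $h_t=\lambda_t-U_{t+1}^\top\lambda_{t+1}$ for $1\le t<T$. By the triangle inequality and Cauchy–Schwarz,
$$\|\lambda_t\|\le\sqrt T\|h_0\|+\sum_{1\le i<t}\|h_i\|\le\sqrt{2T}\,\|h\|.$$
Summing the squares over $t$ gives
$$\|\lambda\|^2\le2T^2\|\Delta^\top\lambda\|^2.\tag{2}$$

### B.2 The Shared Parameter

Write $w\in\mathbb R^d$ as $w=\sqrt3\,(w_0,\lambda)$, with $w_0\in\mathbb R^r$ and $\lambda=(\lambda^1,\dots,\lambda^K)\in(\mathbb R^N)^K$. Define
$$p=w_0-\sum_jJ_j(\Delta_j^{\rm even})^\top\lambda^j,\qquad q_k=J_k\Delta_k^\top\lambda^k.$$
For a sample of client $k$,
$$\langle w,x\rangle=\langle w_0+F_k^\top\lambda,z\rangle=\langle p+q_k,z\rangle.\tag{3}$$
By (1), we can choose each $\lambda^k$ so that $q_k=\theta_k$. We then choose $w_0$ so that $p=0$. The resulting $w^*$ satisfies Assumption 1. Moreover $\|\theta_k\|^2\le2d\sigma^2/(\eta m)\le\sigma^2$, so $w^{*\top}\Sigma w^*\le\sigma^2$.

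### B.3 Conditioning

The $J_j$ have orthogonal ranges, so $\|F_k\|^2\le2$ and $\Sigma_k\preceq I$.

Take any $w$, and put $Q=w^\top\Sigma w$ and $\bar q=\frac1K\sum_kq_k$. The $q_k$ are orthogonal, so $\|\bar q\|^2=K^{-2}\sum_k\|q_k\|^2$. By (3),
$$Q=\frac1K\sum_k\|p+q_k\|^2=\|p+\bar q\|^2+\frac{K-1}{K^2}\sum_k\|q_k\|^2.$$
Thus $\sum_k\|q_k\|^2\le2KQ$, $\|\bar q\|^2\le Q$ and $\|p\|\le2\sqrt Q$. By (2), $\|\lambda\|^2\le4KT^2Q$. Since $\|w_0\|\le\|p\|+\sqrt2\|\lambda\|$,
$$\|w\|^2\le3\,(8Q+5\|\lambda\|^2)\le63KT^2Q.$$
Hence $\Sigma\succeq I/(63KT^2)$. ∎

## Appendix C. Proof of Lemma 2

We use concentration on the rotation group [20, Theorem 5.17]. Let $O$ be Haar on $SO(p)$ with $p\ge3$, and let $\psi$ be $\ell$-Lipschitz in the Frobenius norm. Then for $s>0$,
$$\Pr\big(\psi(O)\ge\mathbb E\psi(O)+s\big)\le e^{-cps^2/\ell^2}.\tag{4}$$
Let $q=\lceil\sqrt{B+1}\rceil$. We may assume $b\ge6q$, since otherwise the lemma is trivial.

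### C.1 The Potential

Let $\pi_t$ be the $t$-th message. It is sent by the party that does not hold $U_t$. Define
$$\mathcal F_t=\sigma(U_1,\dots,U_{t-1},\pi_1,\dots,\pi_{t-1}),\qquad\mathcal G_t=\sigma(\mathcal F_t,\pi_t),$$
so that $\mathcal F_{t+1}=\sigma(\mathcal G_t,U_t)$. Each step in this sequence reveals a function of the current information and one party's input. By induction, the two inputs are conditionally independent given any $\mathcal F_t$ or $\mathcal G_t$.

The matrix $\Gamma_t=\mathbb E[v_tv_t^\top\mid\mathcal F_t]$ has trace one. Let $P_t$ be the projection onto its top $q$ eigenvectors, chosen measurably, and put
$$\alpha_t=\mathbb E\|P_tv_t\|^2.$$
Since $v_1$ is uniform on the sphere, $\alpha_1=q/b$. Since $T$ is even, Alice's output is $\mathcal F_T$-measurable. Therefore
$$\mathbb E\langle u,v_T\rangle^2\le\mathbb E\|\Gamma_T\|\le\alpha_T.$$
It remains to prove that $\alpha_{t+1}\le\alpha_t+Cq/b$ for $t<T$.

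### C.2 One Step

Given $\mathcal F_t$, the pointer $v_t$ and the message $\pi_t$ depend on different parties' inputs. Hence $\mathbb E[v_tv_t^\top\mid\mathcal G_t]=\Gamma_t$. With $v^\perp=(I-P_t)v_t$, this gives
$$\mathbb E[v^\perp v^{\perp\top}\mid\mathcal G_t]\preceq I/q.\tag{5}$$

For $W\in SO(b)$, let $\Pi_W$ be the projection onto $\operatorname{range}P_{t+1}+\operatorname{range}(WP_t)$. Its rank is at most $2q$. The vector $WP_tv_t$ lies in this space and is orthogonal to $Wv^\perp$, so
$$\|P_{t+1}Wv_t\|^2\le\|\Pi_WWv_t\|^2=\|P_tv_t\|^2+\|\Pi_WWv^\perp\|^2.$$
For deterministic $W$, define
$$\psi(W)=\big(\mathbb E[\,\|\Pi_WWv^\perp\|^2\mid\mathcal G_t]\big)^{1/2}.$$
This expectation integrates over $U_t$, on which $v^\perp$ and $P_{t+1}$ depend. Given $\mathcal G_t$, the matrices $U_t$ and $U_{t+1}$ are independent. Hence
$$\alpha_{t+1}\le\alpha_t+\mathbb E\,\psi(U_{t+1})^2.\tag{6}$$

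### C.3 A Union Bound over Transcripts

Condition on $U_1,\dots,U_{t-1}$ only. Then $U_{t+1}$ is Haar. The pair $(P_t,\psi)$ is one of at most $2^B$ deterministic pairs $(P^i,\psi^i)$, indexed by the possible values of $(\pi_1,\dots,\pi_t)$.

Fix $i$, let $W$ be Haar, and condition on $WP^i$. Then $W=W_0O$, where $W_0$ is fixed and $O$ is a Haar rotation of the $(b-q)$-dimensional space $\ker P^i$. The projection $\Pi_W$ does not depend on $O$. This has two consequences.

- The direction of $Ov^\perp$ is uniform in $\ker P^i$, so $\mathbb E_O\,\psi^i(W_0O)^2\le2q/(b-q)$.
- By Minkowski's inequality and (5), $|\psi^i(W_0O)-\psi^i(W_0O')|\le q^{-1/2}\|O-O'\|_F$.

Applying (4) and averaging over $WP^i$ gives
$$\Pr\Big(\psi^i(W)\ge\sqrt{2q/(b-q)}+s\Big)\le e^{-cbqs^2}.$$
We take a union bound over $i$ and integrate the tail to obtain
$$\mathbb E\,\psi(U_{t+1})^2\le\mathbb E\max_i\psi^i(U_{t+1})^2\le\frac{4q}{b-q}+\frac{C(B+1)}{bq}\le\frac{Cq}b.$$
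Together with (6), this proves the lemma. ∎

## Appendix D. Proof of Lemma 3

### D.1 From Risk to Correlation

Let $u$ be the unit vector along $\bar y-\hat\theta$, or a fixed unit vector if this difference is zero. Since $\hat\theta-\theta=\xi-(\bar y-\hat\theta)$,
$$\|\hat\theta-\theta\|^2\ge\|\xi\|^2-\langle u,\xi\rangle^2.$$

Let $J^\circ$ be $J$ composed with the projection onto $\operatorname{row}\Delta$, and let $S$ be its range. The orthogonal complement $S^\perp$ in $V$ has dimension $n=D-N=\mu^2+b$. Write
$$\xi=\xi_S+\rho\,\omega,$$
where $\xi_S\in S$, $\rho\ge0$, and $\omega$ is a unit vector in $S^\perp$. Given $(U,J^\circ)$, these three variables are independent. The vector $\xi_S$ is standard Gaussian on $S$, $\omega$ is uniform, and $\rho^2\sim\chi_n^2$.

The rows of $\Delta^{\rm odd}$ and $\Delta^{\rm even}$ lie in $\operatorname{row}\Delta$, and $\theta=J^\circ h^\circ$. So both parties' inputs, and hence $u$, are functions of $(U,J^\circ,\xi_S,\omega,\rho)$. Define
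$$\Psi(t)=\mathbb E[\langle u,\omega\rangle^2\mid\rho^2=t]\in[0,1].$$
We have $\langle u,\xi\rangle^2\le2\|\xi_S\|^2+2\rho^2\langle u,\omega\rangle^2$ and $\mathbb E|\rho^2-n|\le\sqrt{2n}$. Therefore
$$\mathbb E\|\hat\theta-\theta\|^2\ge D-2N-2n\,\mathbb E\Psi(\chi_n^2)-2\sqrt{2n}.\tag{7}$$

### D.2 A Reference Experiment

Draw $g\sim N(0,I_M)$ independently of $(U,J)$. Run the same protocol with the observation
$$\bar y=J(h^\circ+g).$$
Let $g_0$ be the projection of $g$ onto $\ker\Delta$, and put $\zeta=\mu\phi+g_0$. By (1),
$$\bar y=\theta+\xi_S+\rho\,\omega,\qquad\text{where now}\quad\xi_S=J^\circ g,\quad\rho=\|\zeta\|,\quad\omega=J\zeta/\|\zeta\|.$$

Condition on $(U,J^\circ)$. The restriction of $J$ to $\ker\Delta$ is then a uniformly random isometry into $S^\perp$, independent of $g$. Hence $\omega$ is uniform and independent of $g$. The vectors $\xi_S$ and $g_0$ are independent standard Gaussians on their subspaces. Finally, $\rho^2$ has the noncentral law $\chi^2_b(\mu^2)$, whatever the value of $(U,J^\circ)$.

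So $(U,J^\circ,\xi_S,\omega)$ has the same law as before and is again independent of $\rho$. The two experiments differ only in the law of $\rho$. In the reference experiment, therefore,
$$\mathbb E\langle u,\omega\rangle^2=\mathbb E\Psi(\chi_b^2(\mu^2)).$$

We bound the left side. Let $u'\in\mathbb R^b$ be the last block of $J^\top u$, so that $\|u'\|\le1$. We have $\big\|\zeta/\|\zeta\|-\phi\big\|\le2\|g_0\|/\mu$. The blocks of $\phi$ other than the last have total squared norm at most $2\eta$. Thus
$$|\langle u,\omega\rangle|\le\frac{2\|g_0\|}\mu+\sqrt{2\eta}+|\langle u',v_T\rangle|.$$

For the last term, condition on $(J,g)$, which is independent of $U$. Then $\bar y$ is a constant. Alice's input depends only on the odd $U_t$, and Bob's only on the even $U_t$. So Lemma 2 applies to $u'$. Using $\mathbb E\|g_0\|^2=b$, we get
$$\beta:=\mathbb E\Psi(\chi_b^2(\mu^2))\le C\Big(\frac b{\mu^2}+\eta+\frac{T\sqrt{B+1}}b\Big).\tag{8}$$

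### D.3 Comparing the Two Laws

The law $\chi_b^2(\mu^2)$ is the mixture of the laws $\chi^2_{b+2j}$, where $j$ is Poisson with mean $\mu^2/2\in[n/4,n/2]$. Let $2/\sqrt n\le\delta\le1$.

By Stirling's formula, each integer within $\sqrt n/2$ of the Poisson mean has probability at least $c/\sqrt n$. So with probability at least $c\delta$, the number $n'=b+2j$ satisfies $|n'-n|\le\delta\sqrt n$. For such $n'$ we also have $n'\ge n/2$.

The Kullback–Leibler divergence between $\chi^2_n$ and $\chi^2_{n'}$ is the Bregman divergence of the log-gamma function between $n'/2$ and $n/2$. The second derivative of that function at $x$ is at most $1/x+1/x^2$. The divergence is therefore at most $C(n-n')^2/n\le C\delta^2$. By Pinsker's inequality, the two laws are within total variation distance $C\delta$. Hence
$$\beta\ge c\delta\,\big(\mathbb E\Psi(\chi_n^2)-C\delta\big).$$
Taking $\delta=\max(\sqrt\beta,2/\sqrt n)$ gives $\mathbb E\Psi(\chi_n^2)\le C(\sqrt\beta+n^{-1/2})$.

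Substitute this and (8) into (7). Since $n\le D$ and $1/n\le b/\mu^2$, the lemma follows. ∎

## Appendix E. Proof of Theorem 1 and Corollary 2

### E.1 Parameters

Run Algorithm 1 with $\eta=c_1\varepsilon^2$, where the small absolute constant $c_1$ is fixed at the end. Since $T\le4R$, the constants in the theorem can be chosen so that its hypotheses imply
$$m\ge\frac{2d}\eta,\qquad\kappa\ge63KT^2,\qquad1\le B\le\frac{\eta^4d^2}{8K^2T^4}.$$
The last inequality gives $\eta d/(KT)\ge2$, so $b\ge\eta d/(2KT)$. Consequently
$$\frac{T\sqrt{B+1}}b\le\eta,\qquad KN\le\eta d,\qquad\mu^2\ge(1-3\eta)d.\tag{9}$$
By Lemma 1, every instance satisfies Assumptions 1 and 2.

### E.2 From Predictors to Estimates

We give client $k$ the matrix $F_k$, which determines $\Sigma_k$. We may assume that $f_k$ is square integrable, as its risk is otherwise infinite. Define
$$\hat\theta_k=\mathbb E_z\Big[z\,f_k\big((z,F_kz)/\sqrt3\big)\Big].$$
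The coordinates of $z$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\mathcal E_k\ge\mathbb E\|\hat\theta_k-\theta_k\|^2$.

It suffices to prove that every estimate available to client $k$ satisfies
$$\mathbb E\|\hat\theta_k-\theta_k\|^2\ge(1-\varepsilon)\sigma^2d/m,\tag{10}$$
where the expectation now includes the draw of the instance.

### E.3 From Samples to One Observation

Let $G_j\in\mathbb R^{m\times r}$ have the latent vectors $z$ of client $j$ as its rows. A standard Gaussian matrix satisfies $\Pr(\|G_j\|>\sqrt m+\sqrt r+t)\le e^{-t^2/2}$ [21]. So the event
$$\mathcal A=\{\tau\|G_j\|\le\sigma\text{ for all }j\}$$
has probability at least $1-Ke^{-d/2}\ge1-\eta$, using $K\le\eta d$. It is independent of the instance.

On $\mathcal A$, the label vector of client $j$ can be generated with exactly the right law as
$$G_j(\theta_j+\tau\xi_j)+(\sigma^2I-\tau^2G_jG_j^\top)^{1/2}\xi_j',$$
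where $\xi_j\in\mathbb R^r$ and $\xi_j'\in\mathbb R^m$ are independent standard Gaussians.

### E.4 Isolating One Client

Fix $k$. Let $V$ be the orthogonal complement in $\mathbb R^r$ of the ranges of the $J_j$ with $j\ne k$. Its dimension is $D=r-(K-1)M=\mu^2+M$. Condition on the following:

- the shared coins, all $\xi_j'$, and values of all $G_j$ that lie in $\mathcal A$;
- $U^{(j)}$, $J_j$ and $\xi_j$ for every $j\ne k$;
- the component of $\xi_k$ orthogonal to $V$.

What remains random is the chain $U^{(k)}$, a uniform isometry $J_k$ into $V$, and the component $\xi$ of $\xi_k$ in $V$. These are independent, as in Lemma 3.

The input of client $k$ is a function of $\Delta_k^{\rm odd}J_k^\top$ and $\theta_k/\tau+\xi$. The inputs of all other clients are functions of $\Delta_k^{\rm even}J_k^\top$. Let Alice simulate client $k$, and let Bob simulate the rest. Each round becomes one message from Bob followed by one from Alice, and message $T-1=2R+1$ is empty. Alice outputs the projection of $\hat\theta_k/\tau$ onto $V$, which cannot increase her error.

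Lemma 3 and (9) show that the conditional risk is at least $\tau^2d\,(1-C\sqrt\eta)$. Since $d/m\le\eta/2$, we have $\tau^2\ge(1-C\sqrt\eta)\sigma^2/m$. Averaging over the conditioning and discarding the complement of $\mathcal A$ gives
$$\mathbb E\|\hat\theta_k-\theta_k\|^2\ge(1-C\sqrt\eta)\,\frac{\sigma^2d}m.$$
This constant $C$ does not depend on $c_1$. Choosing $c_1$ small enough proves (10) and Theorem 1. ∎

### E.5 Binary Labels

Clients with real labels can threshold them and run any protocol for binary labels. So (10) also holds for such protocols. Gaussian integration by parts gives
$$\mathbb E_z[z\,p^*(x)]=\nu\,\theta_k,\qquad\nu^2=\frac1{2\pi(\sigma^2+\|\theta_k\|^2)}\ge\frac1{4\pi\sigma^2}.$$
By (1), $\|\theta_k\|$ is the same in every instance, so $\nu$ is a known constant. Put $\hat\theta_k=\nu^{-1}\mathbb E_z[z\,f_k(x)]$. By Bessel's inequality, the excess Brier score is at least $\nu^2\,\mathbb E\|\hat\theta_k-\theta_k\|^2$. Corollary 2 follows from (10). ∎
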